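# Fixed-Confidence Best Arm Identification with Decreasing Variance and Unknown Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification with $K$ Gaussian arms whose variance in round $t$ is $\sigma^2/t$. The learner pays one unit per round and $c$ per sample. Existing policies for this model rely on independent noise and can fail completely without it. We require error probability at most $\delta$ under *every* Gaussian correlation structure, across rounds and arms, and we determine the price of this requirement. For $c\ge1$ and a small known gap $\Delta$, the optimal cost on independent data is $(cK\sigma^4/(\delta^2\Delta^4))^{1/3}$, up to universal constants. For the classical bandit with constant variance, the corresponding sample complexity is $K\sigma^4/(\delta^2\Delta^4)$. A second policy knows neither the gaps nor the correlation. Up to logarithmic factors, it attains the optimal dependence on all the gaps and on the rate at which correlations decay. Both policies rest on a confidence interval that is valid for every correlation matrix.

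## I. Introduction

Suppose that a firm hands $K$ products to a panel of reviewers and pays for each opinion that it requests. Opinions become more accurate with use, so patience saves queries but delays the decision. Roychowdhury, Reddy, Jagannathan and Moharir [1] model this as a bandit whose rewards in round $t$ are $\mathcal N(\mu_k,\sigma^2/t)$. Their policy WTCS identifies the best arm at a cost of order $\sigma\Delta^{-1}\sqrt{cK\ln(K/\delta)}$. Their analysis treats the samples as independent, and they close with two directions: lower bounds on the cost, and samples that are correlated across time.

Correlation is hard to avoid in this application. A panel may share a bias, or a reviewer may report the average of her first $t$ experiences. In the latter case the rewards have exactly the marginals above. Yet with two arms, WTCS stops after $O(1/\Delta)$ experiences, so its error probability tends to $1/2$ as $\Delta\to0$.

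The firm will rarely know the correlation. One safe strategy is to wait about $\sigma^2/\Delta^2$ rounds, until a single sample is decisive. We ask whether a learner who assumes nothing about the correlation can do better, and by how much.

### A. Analytical Challenges and Contributions

Under arbitrary correlation, averaging need not reduce the noise, and a persistent error looks like a shift of the mean. Martingale methods do not apply, and a new sample is not independent of the decision to collect it.

What remains is the known marginal variance. Noise that is spent on a persistent error is missing from the fluctuations around the empirical mean. The learner can therefore *audit* an arm by checking that its sample variance is as large as it should be. The difficulty is that a second correlated component can restore the missing variance by chance. We determine how likely this is. Our contributions are as follows.

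(a) We give a finite-sample confidence interval that is valid for every correlation matrix (Theorem 1).

(b) For a known gap, we give a policy that is correct under every correlation (Theorem 2) and a matching lower bound (Theorem 4). For $c\ge1$ and small gaps, the optimal cost on independent data is
$$\Theta\Big(\big(cK\sigma^4/(\delta^2\Delta^4)\big)^{1/3}\Big).$$
The gap exponent $4/3$ lies strictly between the exponent $1$ of trusting independence and the exponent $2$ of waiting. The dependence on $1/\delta$ is polynomial.

(c) For unknown gaps, we give a policy whose cost is governed by $\sum_k\Delta_k^{-4}$, in place of the familiar $\sum_k\Delta_k^{-2}$ (Theorem 3). If correlations at lag $h$ decay as $h^{-\gamma}$ with $\gamma\le1/2$, it attains the gap exponent $2/(1+\gamma)$ without knowing $\gamma$. Both features are optimal.

(d) We show that known variances and joint Gaussianity are both needed to improve on the exponent $2$ (Proposition 1).

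We treat all variance profiles $\sigma^2t^{-p}$ with $0\le p\le1$, so the results also cover the classical bandit.

### B. Related Works

For i.i.d. rewards, the fixed-confidence problem is understood asymptotically [2] and, up to constants, on every instance [3], [4]. Successive elimination is analyzed in [5]. In [6], [7], arms are correlated within a round, but rounds are independent. Temporal dependence has been handled under structural assumptions. In [8] the arms are Markov chains. In [9], which concerns regret, the noise is mixing at a known rate. In [10], an adversary applies a common shift to the means. We know of no earlier upper or lower bound for best arm identification under arbitrary unknown Gaussian correlation in time.

The closest ideas come from statistics. Hartung [11] estimates the common correlation of equicorrelated $z$-scores by one minus their sample variance. Follmann and Proschan [12] construct tests of the mean in that one-parameter model. Our audit uses the same statistic, and Theorem 1 calibrates it for all correlation matrices. Efron [13] observed that the spread of correlated $z$-scores fluctuates on the scale of their root-mean-square correlation. An $n^{-1/4}$ barrier like ours is familiar from honest confidence balls [14].

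The proofs borrow Gaussian integration by parts for densities [15], self-normalized exponential inequalities [16], stable selection by the exponential mechanism [17], [18], and moment matching through Hermite expansions [19].

## II. Problem Setup and Preliminaries

There are $K\ge2$ arms. The reward of arm $k$ in round $t$ is
$$X_{k,t}=\mu_k+\sigma_tZ_{k,t},\qquad \sigma_t^2=\sigma^2t^{-p},$$
where $\sigma$ and $p\in[0,1]$ are known. The model of [1] has $p=1$.

The array $(Z_{k,t})$ is a centered Gaussian process with unit variances. It is defined for all $(k,t)$, whether sampled or not. Its correlation kernel $R$ is unknown and arbitrary. We write $R=\mathrm{Id}$ for independent noise.

The best arm is unique. In the analysis it is arm $1$, and the gaps $\Delta_k=\mu_1-\mu_k$ satisfy $0<\Delta_2\le\dots\le\Delta_K$.

In each round, a possibly randomized policy $\pi$ samples any subset of the arms, once each. It stops at round $\tau$, after $\eta$ samples in total, and names an arm. Its cost is
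$$\mathcal C_\pi(\mu,R)=\mathbb E[\tau+c\eta].$$
Let $\Pi^*(\delta)$ be the class of policies that, for every $\mu$ and every $R$, stop with a wrong answer with probability at most $\delta$. For $p>0$, our policies stop almost surely under every $R$. We do not require this in the definition, because for $p=0$ an arm may repeat one sample forever.

The letters $C$ and $\kappa$ denote positive universal constants that may change between occurrences. Subscripts $m$ and $\omega$ indicate dependence on those parameters. Put $\ell=\ln(2K)$ and
$$H=\sigma^4\Big(\Delta_2^{-4}+c\sum_{k\ge2}\Delta_k^{-4}\Big),\qquad T^\star=\Big(\frac H{\delta^2}\Big)^{1/(2p+1)}.$$

For a set $I$ of $n$ rounds, define $s_I^{-2}=\frac1n\sum_{t\in I}\sigma_t^{-2}$ and
$$\hat\mu_k=\frac{s_I^2}{n}\sum_{t\in I}\frac{X_{k,t}}{\sigma_t^2},\qquad V_k=\frac1n\sum_{t\in I}\frac{(X_{k,t}-\hat\mu_k)^2}{\sigma_t^2}.$$
Let $M_k=(\hat\mu_k-\mu_k)/s_I$ and $v_k=\mathbb EM_k^2$. Write $Z_k=(Z_{k,t})_{t\in I}$, and let $\mathbf e$ be the unit vector with entries $s_I/(\sqrt n\,\sigma_t)$. Then
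$$M_k=\frac{\langle \mathbf e,Z_k\rangle}{\sqrt n},\qquad V_k=\frac{\|Z_k-\langle \mathbf e,Z_k\rangle \mathbf e\|^2}{n},\qquad \mathbb EV_k=1-v_k.\tag{1}$$

## III. Algorithms and Performance Guarantees

### A. A Confidence Interval for Arbitrary Correlation

For a nonempty set $D$ of arms sampled in the rounds $I$, define the radius
$$U(D,\epsilon)=s_I\sqrt{\frac{C_0\ln(2|D|)}{\epsilon}\,\max_{k\in D}|V_k-1|},$$
where $C_0$ is a sufficiently large universal constant.

**Theorem 1.** *For every $R$, all deterministic $I$ and $D$, and every $\epsilon\in(0,1)$,*
$$\mathbb P\Big(\max_{k\in D}|\hat\mu_k-\mu_k|>U(D,\epsilon)\Big)\le\epsilon .$$
*If the variances of the $Z_{k,t}$ are only known to lie in $[1-\nu,1+\nu]$, the same holds with $|V_k-1|+\nu$ in place of $|V_k-1|$.*

For one arm with independent noise, the radius is typically of order $s_I\,n^{-1/4}\epsilon^{-1/2}$.

### B. Known Sub-optimality Gap

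Suppose that the learner is given a number $\Delta\le\Delta_2$. The main obstacle is to certify an arm that was selected from the data. A union bound over the possible winners would multiply the winner's sample size by $K^2$. New samples do not remove the selection bias, since they may be correlated with the selection. We therefore make the selection smooth.

The policy is called Screen, Confirm, Eliminate (SCE). Let
$$\Gamma=cK+\ell^6,\qquad t_W=\Big(\frac{\Gamma\sigma^4}{\delta^2\Delta^4}\Big)^{1/(2p+1)},\qquad n_0=\lceil t_W/\Gamma+\ell^2\rceil .$$
A *block* is a set of consecutive rounds, and statistics are always computed from the current block alone. The blocks follow one another on a timetable fixed in advance. When an attempt is abandoned, the policy idles through its remaining blocks.

**Algorithm 1 (SCE).** Wait $\lceil t_W\rceil$ rounds. Then make attempts $j=1,2,\dots$ with $n=2^jn_0$ and $\epsilon=\delta/(4j^2)$.

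1. *Screen.* Sample all arms in a block of length $n$. If $U([K],\epsilon)>\ell\Delta$, abandon the attempt. Otherwise draw an arm $\hat k$, choosing $k$ with probability proportional to $\exp(8\ell\hat\mu_k/\Delta)$.
2. *Confirm.* Sample $\hat k$ in a block of length $\lceil\ell^6\rceil n$. Set $\underline\mu=\hat\mu_{\hat k}-U(\{\hat k\},\epsilon/\ell^3)$.
3. *Eliminate.* Set $S=[K]\setminus\{\hat k\}$. For $i=1,\dots,\lfloor\log_2(2K)\rfloor$:
   - Sample the arms of $S$ in a block of length $i^4n$.
   - Remove each $k$ with $\hat\mu_k+U(\{k\},\epsilon/(2i^2))<\underline\mu$.
   - If $S$ is empty, stop and output $\hat k$. If $|S|>K2^{-i}$, abandon the attempt.

**Theorem 2.** *For $\delta\in(0,1)$ and any input $\Delta>0$, SCE belongs to $\Pi^*(\delta)$. If $\Delta_2\ge\Delta$, then*
$$\mathcal C_{\rm SCE}(\mu,\mathrm{Id})\le C\Big(\frac{(cK+\ell^6)\,\sigma^4}{\delta^2\Delta^4}\Big)^{1/(2p+1)}+C\,\Gamma\ell^2 .$$

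### C. No Side-information about Arm Means

Our second policy, Periodic Sampling with Audited Elimination (PS-AE), uses the periodic sampling of [1]. Theorem 1 does not apply to the set $S$ of surviving candidates, because that set is random. The policy therefore samples and audits a larger set $A$, which retains some arms that are already known to be suboptimal. A deterministic set can then be placed between $S$ and $A$.

**Algorithm 2 (PS-AE).** Wait two rounds. Then run epochs $j=1,2,\dots$ with $T=2^j$ and $\epsilon=\delta/(j+3)^4$. Each epoch starts with $S=A=[K]$ and consists of $j+3$ stages of $T$ rounds. When an epoch is abandoned, the policy idles until it ends. In stage $i$, put $\rho_i=\sigma2^{-i}$ and proceed as follows.

1. Let $\lambda$ be the least power of two that is at least $\max\{1,c|A|\}$. If $\lambda>T$, abandon the epoch.
2. Sample the arms of $A$ in every $\lambda$-th round of the stage, and compute the statistics from these samples. If $U(A,\epsilon)>\rho_i$, abandon the epoch.
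3. With $\hat\mu_{\max}=\max_{k\in S}\hat\mu_k$, set
$$S\leftarrow\{k\in S:\hat\mu_k\ge\hat\mu_{\max}-2\rho_i\},\qquad A\leftarrow\{k\in A:\hat\mu_k\ge\hat\mu_{\max}-6\rho_i\}.$$
4. If $|S|=1$, stop and output its element.

For $\Lambda\ge0$ and $0\le\gamma\le1/2$, let $\mathcal R(\Lambda,\gamma)$ be the set of kernels with
$$|\mathrm{Corr}(Z_{k,s},Z_{k,t})|\le\Lambda|s-t|^{-\gamma}\quad\text{for all $k$ and all } s\ne t.$$
Correlation between different arms is unrestricted. The class $\mathcal R(0,1/2)$ contains $\mathrm{Id}$, and $\mathcal R(1,0)$ contains every kernel.

**Theorem 3.** *For $\delta\in(0,1)$, PS-AE belongs to $\Pi^*(\delta)$. Suppose that $\Delta_K\le\sigma$ and $R\in\mathcal R(\Lambda,\gamma)$ with $p+\gamma>0$. Then $\mathcal C_{\text{PS-AE}}(\mu,R)=\tilde O(T_R)$, where*
$$T_R=1+cK+T^\star+\Big(\frac{\Lambda\sigma^2}{\delta\Delta_2^2}\Big)^{1/(p+\gamma)} .$$
*Here $\tilde O$ hides a constant and a power of $\ln(2KT_R)$, both depending only on $p+\gamma$.*

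## IV. Lower Bounds

Fix numbers $0<\Delta_2\le\dots\le\Delta_K$, and define $H$ and $T^\star$ from them. Consider the box
$$\mathcal B=\{\mu:\ \mu_1=0,\ -2\Delta_k\le\mu_k\le-\Delta_k\text{ for }k\ge2\}.$$
Let $\bar{\mathcal C}$ be the average of $\mathcal C_\pi(\mu,\mathrm{Id})$ over uniform $\mu\in\mathcal B$. The policy may be tailored to $\mathcal B$, so it may know every gap within a factor of two.

**Theorem 4.** *Let $\delta\le1/20$ and $\pi\in\Pi^*(\delta)$.*

*(a) For all gaps, $\bar{\mathcal C}\ge\kappa\,(cK+H^{1/(2p+1)})$.*

*(b) For every $\omega>0$, if $\Delta_K^2(T^\star)^p\le\delta^\omega\sigma^2$, then $\bar{\mathcal C}\ge\kappa_\omega T^\star$.*

*(c) If $p+\gamma>0$ and $\mu$ has gaps $\Delta_k$, then some $R\in\mathcal R(1,\gamma)$ satisfies*
$$\mathcal C_\pi(\mu,R)\ge0.8\,\big(\sigma/(10\Delta_2)\big)^{2/(p+\gamma)}.$$

The condition in (b) says that a single sample at time $T^\star$ is still uninformative. It holds for any gap vector once that vector is scaled down enough. In this range, the term $T^\star$ in Theorem 3 is optimal, including its dependence on $\delta$. For fixed $\delta$ and $\Lambda=1$, parts (a) and (c) show that every term of $T_R$ is necessary.

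**Corollary 1.** *Let $c\ge1$, $\delta\le1/20$ and $\omega>0$. Define*
$$\mathcal C^*=\inf_{\pi\in\Pi^*(\delta)}\ \sup_{\mu:\,\Delta_2\ge\Delta}\mathcal C_\pi(\mu,\mathrm{Id}),\qquad T_\Delta=\Big(\frac{cK\sigma^4}{\delta^2\Delta^4}\Big)^{1/(2p+1)}.$$
*If $\Delta^2T_\Delta^p/\sigma^2\le\min\{\delta^\omega,1/(\delta\ell)\}$, which holds for all sufficiently small $\Delta$, then*
$$\kappa_\omega T_\Delta\le\mathcal C^*\le C\,T_\Delta .$$
*For $p=1$ and every $\Delta\le\sigma$,*
$$\kappa_\omega\min\Big\{T_\Delta,\Big(\frac\sigma\Delta\Big)^{2-\omega}\Big\}\le\mathcal C^*\le C\min\Big\{T_\Delta+cK\ell^2,\ \frac{\sigma^2}{\Delta^2}\ln\frac K\delta+cK\Big\}.$$

Thus, for $p=1$, there are two regimes. Auditing is optimal until its cost approaches $\sigma^2/\Delta^2$, and waiting is nearly optimal beyond that point.

The next result shows that our two remaining assumptions cannot be dropped.

**Proposition 1.** *Let $\delta\le1/20$ and $\pi\in\Pi^*(\delta)$, and suppose that $T=\bar{\mathcal C}$ is finite.*

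*(a) If $\pi$ keeps its error guarantee for all centered Gaussian noise with variances in $[1,1+\nu]$, then $\Delta_2^2T^p\ge\nu\sigma^2/90$.*

*(b) If $\pi$ keeps its error guarantee for all noise with $\mathcal N(0,1)$ marginals, then $\Delta_2^2T^p\ln(400T)\ge\sigma^2/180$.*

## V. Proofs

### A. Proof of Theorem 1

The following lemma shows that a positive Gaussian quadratic form cannot concentrate at a point above its mean. The weight $\phi$ is needed for Theorem 2.

**Lemma 1.** *Let $G$ be a standard Gaussian vector, $Q$ a positive semidefinite quadratic form in $G$, and $W=Q-\mathbb EQ$. There is a function $Y\ge1$ of $G$, with $\mathbb P(Y>y)\le Ce^{-y/C}$, for which the following holds. Let $F\ge0$ be a $1$-Lipschitz function of $G$, and let $\phi$ be a smooth function of $G$ with $0<\phi\le1$ and $\|\nabla\phi\|\le L\phi$. Then, for all $\theta>0$,*
$$\mathbb E\big[\phi\,\mathbf 1\{|W-1|<\theta F^2\}\big]\le4\theta\,\mathbb E\big[\phi\,(1+F^2)(Y+L\sqrt Y)\big].$$

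*Proof.* After a rotation, $W=\sum_ib_i(G_i^2-1)$ with $b_i\ge0$. Put $a_i=\min\{b_i,1\}$ and
$$\widetilde W=\sum_ia_i(G_i^2-1),\qquad B=\sum_ia_i^2G_i^2,\qquad \mathcal E=\{W\ge\tfrac12\}.$$
On $\mathcal E$ we have $Q\ge1/2$, so $B$ is bounded away from zero there. Define
$$Y=1+\mathbf 1_{\mathcal E}\,(\widetilde W_++2)/B.$$

*The tail of $Y$.* For $x\ge0$ we have $e^{-2x}\le1-2x+2x^2$. Hence
$$\mathbb E\,e^{x(G_i^2-1)-x^2G_i^2}=e^{-x}(1-2x+2x^2)^{-1/2}\le1 .$$
Taking products gives
$$\mathbb E\,e^{t\widetilde W-t^2B}\le1\qquad(t\ge0).\tag{2}$$

Let $y\ge1$. If $B<1$, then $G_i^2<1$ for every $i$ with $b_i>1$, and so $\widetilde W\ge W$. On $\mathcal E\cap\{B<1/y\}$, the exponent in (2) with $t=y/4$ is therefore at least $y/16$. On $\{B\ge1/y,\ \widetilde W>yB\}$, the exponent with $t=y/2$ is at least $y/4$. Outside these two events, $Y\le1+3y$. By Markov's inequality,
$$\mathbb P(Y>1+3y)\le e^{-y/16}+e^{-y/4}.$$

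*Integration by parts.* Let $q=\min\{\theta F^2,1/2\}$ and
$$\Psi=(W-1+q)_+-(W-1-q)_+ .$$
Then $0\le\Psi\le2\theta F^2\mathbf 1_{\mathcal E}$. Almost everywhere,
$$\nabla\Psi=\mathbf 1\{-q<W-1\le q\}\nabla W+\iota\,\nabla q,$$
where $0\le\iota\le2\cdot\mathbf 1_{\mathcal E}$ and $\|\nabla q\|\le2\theta F$.

Consider the vector field $\mathbf u=(a_iG_i/B)_i$. On $\mathcal E$ it satisfies
$$\langle\mathbf u,\nabla W\rangle=\frac{2\sum_ia_ib_iG_i^2}{B}\ge2,\qquad \|\mathbf u\|=B^{-1/2}\le\sqrt Y,$$
$$\langle\mathbf u,G\rangle-\operatorname{div}\mathbf u=\frac{\widetilde W}{B}+\frac{2\sum_ia_i^3G_i^2}{B^2}\le Y .$$
The field $\phi\Psi\mathbf u$, extended by zero outside $\mathcal E$, is locally Lipschitz. It and its derivatives grow at most polynomially. Gaussian integration by parts therefore gives
$$\mathbb E\langle\mathbf u,\nabla(\phi\Psi)\rangle=\mathbb E\big[\phi\Psi\,(\langle\mathbf u,G\rangle-\operatorname{div}\mathbf u)\big].$$
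Expanding the left side and inserting the bounds above, we obtain
$$2\,\mathbb E\big[\phi\mathbf 1\{|W-1|<q\}\big]\le\theta\,\mathbb E\big[\phi\,(2F^2Y+4F\sqrt Y+2LF^2\sqrt Y)\big].$$
Finally, $\mathbf 1\{q\ne\theta F^2\}\le2\theta F^2$ and $2F\sqrt Y\le(1+F^2)Y$. The lemma follows. ∎

We also use a standard consequence of the union bound. If nonnegative variables $Y_1,\dots,Y_N$ have tails at most $Ce^{-y/C}$, then, whatever their dependence,
$$\big\|\max_iY_i\big\|_{L^2}\le C\ln(2N).\tag{3}$$

To prove the theorem, write the noise in the rounds $I$ as a linear image of a standard Gaussian vector $G$. For an arm with $v_k>0$, (1) shows that $Q_k=V_k/v_k$ is a positive semidefinite quadratic form in $G$. Its centered version $W_k$ satisfies
$$W_k-1=(V_k-1)/v_k.\tag{4}$$

Let $k^\circ$ maximize $v_k$ over $D$. This arm is deterministic. If $v_{k^\circ}=0$, all the estimates are exact. Otherwise put $F=\max_{k\in D}|M_k|/\sqrt{v_{k^\circ}}$. This function is $1$-Lipschitz, and $\|F^2\|_{L^2}\le C\ln(2|D|)$ by (3).

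By (4), the event in the theorem implies $|W_{k^\circ}-1|<\theta F^2$ with $\theta=\epsilon/(C_0\ln(2|D|))$. Apply Lemma 1 with $\phi=1$ and $L=0$, followed by the Cauchy–Schwarz inequality. The probability is at most $C\epsilon/C_0\le\epsilon$.

For the last assertion, let $\bar v$ be the average of $\mathrm{Var}\,Z_{k^\circ,t}$ over $t\in I$. Then (4) holds with $V_{k^\circ}-\bar v$ in the numerator, and $|V_{k^\circ}-\bar v|\le|V_{k^\circ}-1|+\nu$. The rest is unchanged. ∎

### B. Proof of Theorem 2

We first bound the size of the radius.

**Lemma 2.** *Let $R_k$ be the correlation matrix of $Z_k$, and put $\alpha=\|R_k\|_F/n$. For $x\ge1$,*
$$\mathbb P\big(\max\{|V_k-1|,M_k^2\}>5\alpha x\big)\le4e^{-x}.$$

*Proof.* By (1), $v_k\le\alpha$, and $V_k=\sum_ib_iG_i^2$ with $b_i\ge0$ and $\|b\|_2\le\alpha$. The Laurent–Massart inequality [20, Lemma 1] gives
$$|V_k-\mathbb EV_k|\le2\|b\|_2\sqrt x+2\|b\|_\infty x$$
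with probability at least $1-2e^{-x}$. Also $|\mathbb EV_k-1|=v_k$ and $\mathbb P(M_k^2>2v_kx)\le2e^{-x}$. ∎

*Correctness.* Fix $\mu$, $R$ and an attempt. We show that the attempt outputs a wrong arm with probability at most $2\epsilon$. This suffices, since $\sum_j\delta/(2j^2)<\delta$. There are two cases, and $R$ determines which one holds.

Suppose first that some arm has $s_I^2v_k>\ell\Delta^2$ in the screening block. Passing the screen forces $|V_k-1|<\epsilon v_k/C_0$. By (4) and Lemma 1 with $\phi=F=1$, this has probability at most $\epsilon$.

Suppose next that every screening mean has variance at most $\ell\Delta^2$. Let $G$ generate the noise of all arms in both the screening and the confirmation blocks. Let $\phi_k$ be the normalized exponential weight of arm $k$ in Step 1. Each screening mean is an affine function of $G$ whose gradient has norm at most $\sqrt\ell\,\Delta$. Hence
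$$\|\nabla\ln\phi_k\|=\frac{8\ell}{\Delta}\Big\|\nabla\hat\mu_k-\sum_{k'}\phi_{k'}\nabla\hat\mu_{k'}\Big\|\le L:=16\ell^{3/2}.$$

Define $W_k$ and $F_k=|M_k|/\sqrt{v_k}$ from the confirmation block, for every arm. Arms with $v_k=0$ are estimated exactly and can be omitted. Let $Y_k$ be the variable that Lemma 1 associates with $W_k$.

The event $\underline\mu>\mu_{\hat k}$ implies $|W_{\hat k}-1|<\theta F_{\hat k}^2$ with $\theta=\epsilon/(C_0\ell^3\ln2)$. Since $\sum_k\phi_k=1$, Lemma 1 and (3) bound its probability by
$$\begin{aligned}\sum_k\mathbb E\big[\phi_k\mathbf 1\{|W_k-1|<\theta F_k^2\}\big]&\le4\theta\,\mathbb E\Big[\max_k(1+F_k^2)\,\max_k(Y_k+L\sqrt{Y_k})\Big]\\&\le C\theta\,\ell\,(\ell+L\sqrt\ell)\le\epsilon .\end{aligned}$$

By Theorem 1, the upper confidence bounds of arm $1$ hold in all elimination blocks with probability at least $1-\epsilon$. If they hold and $\underline\mu\le\mu_{\hat k}\le\mu_1$, then arm $1$ is never removed. In that case no other arm can be output.

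*Cost.* Attempt $j$ lasts at most $C\ell^6n$ rounds. Its number of samples is at most
$$Kn+\lceil\ell^6\rceil n+Kn\sum_ii^42^{1-i}\le CKn.$$
It therefore costs at most $C\,\Gamma2^jn_0$.

Let $R=\mathrm{Id}$ and $\Delta_2\ge\Delta$. In every block, $s_I^2\le s^2:=\sigma^2t_W^{-p}$. Moreover $n_0\ge t_W/\Gamma=s^4/(\delta^2\Delta^4)$, so
$$\zeta_j:=\frac{s^2}{\epsilon\Delta^2\sqrt n}\le4j^22^{-j/2}.$$
In a block of length $n'$ we have $\alpha=1/\sqrt{n'}$ and $M_k\sim\mathcal N(0,1/n')$. By Lemma 2 and $n\ge\ell^2$, each of the following holds with probability at least $0.99$.

- In the screening block, $U^2\le C\zeta_j\ell^2\Delta^2$, and all squared estimation errors are at most $Cs^2\ell/n\le C\zeta_j\Delta^2$.
- For any given arm in any later block, the squared radius and the squared estimation error are at most $C\zeta_j\Delta^2$.

Choose a universal $j_0$ such that $C\zeta_j\le1/64$ for $j\ge j_0$. For such $j$, the first event implies that the screen is passed and that arm $1$ leads by $3\Delta/4$. Then $\hat k\ne1$ with probability at most $Ke^{-6\ell}<0.01$. Given $\hat k=1$, we have $\underline\mu\ge\mu_1-\Delta/4$ with probability at least $0.99$.

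Given all this, each other arm survives $i$ elimination blocks with probability at most $0.01^i$. By Markov's inequality, Step 3 is abandoned with probability at most $\sum_{i\ge1}0.02^i<0.03$.

Thus each attempt $j\ge j_0$ fails with probability less than $1/4$, independently of earlier attempts. The expected cost is at most $\lceil t_W\rceil+C\,\Gamma n_0\le C(t_W+\Gamma\ell^2)$.

*Termination for $p>0$.* Under any $R$ we have $\alpha\le1$, and $s_I$ decreases geometrically in $j$. By Lemma 2 with $x=j$ and the Borel–Cantelli lemma, all radii and errors tend to zero almost surely. Eventually each attempt draws arm $1$ with probability at least $1/K$, and stops if it does. ∎

### C. Proof of Theorem 3

*Correctness.* Define the nested deterministic sets
$$D_1=[K],\qquad D_{i+1}=\{k:\Delta_k\le4\rho_i\}.$$
Apply Theorem 1 to $D_i$ for each epoch $j$, each stage $i$, and each of the $j+1$ possible periods. All these bounds hold together with probability at least $1-\delta\sum_j(j+3)^{-2}\ge1-\delta$.

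On this event, we claim that at the start of each stage $i$ that is reached,
$$1\in S\subseteq D_i\subseteq A.\tag{5}$$
This is clear for $i=1$. Suppose that (5) holds and the stage is not abandoned. Then $U(D_i,\epsilon)\le U(A,\epsilon)\le\rho_i$, so every arm of $D_i$ is estimated within $\rho_i$. In particular $|\hat\mu_{\max}-\mu_1|\le\rho_i$. This has three consequences.

- Arm $1$ stays in $S$, since $\hat\mu_1\ge\hat\mu_{\max}-2\rho_i$.
- An arm that stays in $S$ has mean at least $\mu_1-4\rho_i$, so it lies in $D_{i+1}$.
- An arm of $D_{i+1}$ has $\hat\mu_k\ge\mu_1-5\rho_i\ge\hat\mu_{\max}-6\rho_i$, so it stays in $A$.

This proves (5), and only arm $1$ can be output.

*Cost.* Since $\lambda\ge c|A|$, the sampling cost of a stage is at most its length. The total cost through epoch $j$ is therefore at most $Cj2^j$.

Fix an epoch $j$. A stage with period $\lambda$ has $n=T/\lambda$ sampling rounds. For $1\le h\le n$ we have $h^{-2\gamma}\le n^{1-2\gamma}/h$. Hence
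$$\alpha^2\le\frac1n+\frac{2\Lambda^2}{n}\sum_{h=1}^n(h\lambda)^{-2\gamma}\le\frac\lambda T+4\Lambda^2jT^{-2\gamma}.$$
The epoch begins after round $T$, so $s_I^2\le\sigma^2T^{-p}$.

Apply Lemma 2 with $x=j+\ln(4K(j+3)^2)$ to all arms, stages and periods of the epoch. With probability at least $1-e^{-j}$, in every stage, $U(A,\epsilon)^2$ and the squared errors of all arms are at most
$$\frac{Cj^6\ell^2\sigma^2}{\delta T^p}\Big(\sqrt{\lambda/T}+\Lambda T^{-\gamma}\Big).\tag{6}$$
We show that the policy stops in this epoch, on this event, provided that
$$T\ge2+2cK\quad\text{and}\quad\frac{C'j^6\ell^2}{\delta}\Big(\frac{\sqrt H}{T^{p+1/2}}+\frac{\Lambda\sigma^2}{\Delta_2^2T^{p+\gamma}}\Big)\le1,\tag{7}$$
where $C'$ is a large universal constant.

Suppose that stage $i$ begins with $1\in S$ and $A\subseteq\{k:\Delta_k\le16\rho_i\}$. This holds for $i=1$, because $\Delta_K\le\sigma$. The policy has not stopped and $S\subseteq A$, so $|A|\ge2$. It follows that $\Delta_2\le16\rho_i$ and
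$$\lambda\le2+4c(|A|-1)\le CH(\rho_i/\sigma)^4 .$$
By (7), $\lambda\le T$ and the quantity (6) is at most $\rho_i^2$. The stage is therefore not abandoned, and all errors are at most $\rho_i$. After the update, arm $1$ is in $S$, all gaps in $S$ are at most $4\rho_i$, and all gaps in $A$ are at most $8\rho_i=16\rho_{i+1}$. The induction continues.

Condition (7) also gives $T^{3/2}\ge\sqrt H\ge(\sigma/\Delta_2)^2$, so $T\ge\sigma/\Delta_2$. Thus $4\rho_{j+3}<\Delta_2$, and the policy stops by the last stage.

Let $j^*$ be the least index such that (7) holds for all $j\ge j^*$. Solving (7) gives $2^{j^*}=\tilde O(T_R)$. The expected cost is at most
$$Cj^*2^{j^*}+C\sum_{j\ge j^*}e^{-j}(j+1)2^{j+1}=\tilde O(T_R).\qquad∎$$

### D. Proof of Theorem 4

We hide a persistent error in one arm, and add a second Gaussian factor that can restore the missing variance. When this factor is close to a particular value, it also restores many higher moments. Below, $\varphi$ is the standard normal density and $\xi\sim\mathcal N(0,1)$.

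**Lemma 3.** *For each integer $m\ge3$ there are $r,a_0>0$ and a finitely supported variable $w$, independent of $\xi$, with the following properties. We have $a_0^2(1+w^2)\le1/2$. For $0\le a\le a_0$ and $h\in[r,r+1]$, the law $P_{a,h}$ of*
$$J=ahw+\sqrt{1-a^2(1+w^2)}\;\xi$$
*satisfies*
$$\chi^2\big(P_{a,h}\,\|\,\mathcal N(0,1)\big)\le C_m\big((h-r)^2a^4+a^{2m}\big).$$

*Proof.* Define the Hermite polynomials by $e^{zx-z^2/2}=\sum_j\mathrm{He}_j(x)z^j/j!$.

The $m$-point Gauss–Hermite rule has positive weights and reproduces $\mathbb E\xi^j$ for $0\le j<m$. Its Vandermonde matrix is invertible. Every sufficiently close moment vector is therefore also realized by positive weights on the same nodes.

Since $r^j/\mathrm{He}_j(r)\to1$ as $r\to\infty$, this applies to the moments $r^j\,\mathbb E\xi^j/\mathrm{He}_j(r)$ for a large enough $r$. Dividing the resulting variable by $r$ gives $w$ with
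$$\mathrm{He}_j(r)\,\mathbb Ew^j=\mathbb E\xi^j\qquad(0\le j<m).\tag{8}$$
In particular $\mathbb Ew=0$. Choose $a_0$ so that $a_0^2(1+w^2)\le1/2$.

Integrating over $\xi$ gives $\mathbb Ee^{zJ-z^2/2}=f_h(az)$, where
$$f_h(z)=e^{-z^2/2}\sum_j\mathrm{He}_j(h)\,\mathbb Ew^j\,\frac{z^j}{j!}=:\sum_jd_j(h)z^j .$$
Each $d_j$ is a polynomial in $h$, and $d_1\equiv0$. By (8), $d_j(r)=0$ for $1\le j<m$.

The law $P_{a,h}$ is a finite mixture of normal laws with bounded means and variances in $[1/2,1]$. Its $\chi^2$-divergence from $\mathcal N(0,1)$ is therefore at most $C_m$, uniformly in $a$ and $h$. By Parseval's identity, this divergence equals
$$\sum_{j\ge1}\frac{(\mathbb E\,\mathrm{He}_j(J))^2}{j!}=\sum_{j\ge2}j!\,d_j(h)^2a^{2j}.$$
The terms with $j<m$ sum to at most $C_m(h-r)^2a^4$. The remaining terms sum to at most $(a/a_0)^{2m}$ times the divergence at $a=a_0$. ∎

Let $\mathbb P$ denote the law of the run with independent noise and uniform $\mu\in\mathcal B$. Let $N_k$ be the number of samples of arm $k$. We may assume that $\bar{\mathcal C}$ is finite.

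**Lemma 4.** *Let $T\ge\bar{\mathcal C}$, $k\ge2$ and $\beta_k=\Delta_k^2T^p/\sigma^2$. Then $\mathbb EN_k\ge0.9$, and for every $m\ge3$,*
$$\mathbb EN_k\ge\kappa_m\min\{\delta^{-2}\beta_k^{-2},\ \beta_k^{-m}\}.$$

*Proof.* The probability of stopping with output $1$ without sampling arm $k$ does not change when $\mu_k$ is raised above $\mu_1$. It is therefore at most $\delta$, which gives $\mathbb P(N_k\ge1)\ge1-2\delta\ge0.9$. This also proves the second bound when $90\beta_k>a_0^2$. Assume from now on that $90\beta_k\le a_0^2$.

Put $n=10\,\mathbb EN_k$ and
$$\mathcal F=\{\tau\le10T,\ N_k\le n,\ \text{the output is }1\}.$$
Markov's inequality and correctness give $\mathbb P(\mathcal F)\ge0.75$.

*The alternative.* Define a law $\mathbb P'$ by changing only arm $k$. Its mean is now $+\Delta_k$, so it is the best arm. Let $g,h,\xi_1,\xi_2,\dots$ be standard normal and let $w_1,w_2,\dots$ be copies of $w$, all independent.

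For $t\le10T$, put $a_t=3\Delta_k/\sigma_t$, so that $a_t^2\le90\beta_k$, and set
$$Z_{k,t}=a_tg+a_tw_th+\sqrt{1-a_t^2(1+w_t^2)}\;\xi_t .$$
For later rounds set $Z_{k,t}=\xi_t$. For each fixed sequence $(w_t)$, this is a centered Gaussian process with unit variances. Since $\pi\in\Pi^*(\delta)$, averaging over $(w_t)$ and the other means gives
$$\mathbb P'(\mathcal F)\le\delta.\tag{9}$$

*Comparison with independent noise.* Now condition on $g$, $h$ and the other means, but not on $(w_t)$. Put $u=-(1+3g)$. For $t\le10T$,
$$X_{k,t}=-u\Delta_k+\sigma_tJ_t,$$
where the $J_t\sim P_{a_t,h}$ are independent. The density of $u$ on $[1,2]$ is at least $\varphi(1)/3>0.08$.

Halt the policy before it passes round $10T$ or takes more than $n$ samples of arm $k$. The halted run determines $\mathcal F$. Compare its conditional law with its law under independent noise and $\mu_k=-u\Delta_k$. If $h\in[r,r+x]$ with $x\le1$, the chain rule and Lemma 3 bound the Kullback–Leibler divergence by
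$$C_m\,n\,(x^2\beta_k^2+\beta_k^m).\tag{10}$$

Suppose that (10) is at most $0.02$. By Pinsker's inequality, the two laws are within $0.1$ in total variation. Integrating over $u\in[1,2]$, the other means and $h$, we get
$$\mathbb P'(\mathcal F)\ge0.08\,(0.75-0.1)\,x\,\varphi(r+1)=0.052\,x\,\varphi(r+1).$$
If $\delta\le\varphi(r+1)/20$, take $x=20\delta/\varphi(r+1)$. The last display then contradicts (9). Hence (10) exceeds $0.02$, which is the required bound.

If $\delta>\varphi(r+1)/20$, repeat the argument with $w\equiv0$. Then $J_t\sim\mathcal N(0,1-a_t^2)$, the divergence is at most $Cn\beta_k^2$, and no condition on $h$ is needed. A divergence of at most $0.02$ would give $\mathbb P'(\mathcal F)\ge0.052>\delta$. Hence $n\ge\kappa\beta_k^{-2}\ge\kappa_m\delta^{-2}\beta_k^{-2}$. ∎

We now prove the theorem. Since $\tau\ge N_2$,
$$\bar{\mathcal C}\ge\mathbb EN_2+c\sum_{k\ge2}\mathbb EN_k.\tag{11}$$

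*(a)* Lemma 4 with $T=\bar{\mathcal C}$ and $m=3$ gives $\mathbb EN_k\ge\kappa\max\{1,\beta_k^{-2}\}$. By (11), $\bar{\mathcal C}\ge\kappa cK$ and $\bar{\mathcal C}\ge\kappa H/\bar{\mathcal C}^{2p}$.

*(b)* We may assume that $\bar{\mathcal C}\le T^\star$. Apply Lemma 4 with $T=T^\star$ and $(m-2)\omega\ge2$. Then $\beta_k^{m-2}\le\delta^2$, so the minimum is attained by its first term. By (11),
$$\bar{\mathcal C}\ge\kappa_m\frac{H}{\delta^2(T^\star)^{2p}}=\kappa_mT^\star .$$

*(c)* Put $T_1=(\sigma/(10\Delta_2))^{2/(p+\gamma)}$. For $t\le T_1$, let
$$Z_{2,t}=a_tg+\sqrt{1-a_t^2}\,\xi_t,\qquad a_t=10\Delta_2/\sigma_t .$$
Let all other noise be independent. We have $a_sa_t\le T_1^{-\gamma}$ for $s,t\le T_1$, so this kernel lies in $\mathcal R(1,\gamma)$.

Up to round $T_1$, raising $\mu_2$ by $2\Delta_2$ has the same effect as shifting $g$ by $1/5$. This changes probabilities by less than $0.1$, and it makes arm $2$ the best arm. Hence $\mathbb P(\tau\le T_1)\le2\delta+0.1\le0.2$. ∎

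### E. Proof of Corollary 1

Take all $\Delta_k=\Delta$ in the definition of $\mathcal B$. Since $c\ge1$, we have $T^\star\le T_\Delta\le2T^\star$ and $\Gamma\le CcK$.

With $\beta=\Delta^2T_\Delta^p/\sigma^2$, the definition of $T_\Delta$ reads $T_\Delta=cK/(\delta\beta)^2$. Under the stated condition, this is at least $cK\ell^2$. The first assertion now follows from Theorems 2 and 4(b).

Let $p=1$. Lemma 4 with $T=\bar{\mathcal C}$, together with (11), gives
$$\bar{\mathcal C}\ge\kappa_m\min\Big\{\frac{H}{\delta^2\bar{\mathcal C}^2},\ \Big(\frac{\sigma^2}{\Delta^2\bar{\mathcal C}}\Big)^m\Big\}.$$
Hence $\bar{\mathcal C}\ge\kappa_m\min\{T^\star,(\sigma/\Delta)^{2m/(m+1)}\}$. Choosing $m$ with $2/(m+1)\le\omega$ proves the lower bound.

The first upper bound is Theorem 2. For the second, sample all arms only in the rounds $t_j=2^j\lceil\sigma^2\Delta^{-2}\ln(K/\delta)\rceil$, $j\ge1$. Place an interval of radius $\sigma_{t_j}\sqrt{2\ln(2K4^j/\delta)}$ around each sample, and stop when one interval lies above all the others.

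Under every $R$, all the intervals of round $t_j$ cover their means with probability at least $1-\delta4^{-j}$. The policy is thus in $\Pi^*(\delta)$. The radius is below $\Delta/4$ once $j$ exceeds a universal constant, so the expected cost is $O(t_1+cK)$. ∎

### F. Proof of Proposition 1

Put $a_t=3\Delta_2/\sigma_t$. For $t\le10T$ we have $a_t^2\le90\Delta_2^2T^p/\sigma^2$. In each part we suppose that the stated bound fails.

*(a)* In this case $a_t^2\le\nu$. The alternative in Lemma 4 may then use the noise $Z_{2,t}=a_tg+\xi_t$. Given $g$, the rewards have exactly the law that they have under independent noise. Hence $\mathbb P'(\mathcal F)\ge0.08\cdot0.75>\delta$, a contradiction.

*(b)* Put $y=\sqrt{2\ln(400T)}$. Then $y\ge3$, because $T\ge0.9$, and $a_ty\le1$. Let $\psi_t$ be the density of $\xi-a_t$ given $|\xi|\le y$. It satisfies $\psi_t\le2e^{3/2}\varphi\le10\varphi$.

Choose $\mu\in\mathcal B$ with $\mathcal C_\pi(\mu,\mathrm{Id})\le T$, and raise $\mu_2$ by $3\Delta_2$. Toss a single coin with heads probability $1/10$. Draw the $Z_{2,t}$, $t\le10T$, independently from $\psi_t$ on heads, and from $(10\varphi-\psi_t)/9$ on tails. Every marginal is standard normal.

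On heads, the rewards up to round $10T$ are within $20Te^{-y^2/2}=0.05$, in total variation, of the original independent instance. On that instance, the policy outputs arm $1$ by round $10T$ with probability at least $0.85$. Its error probability is therefore at least $0.1\cdot0.8>\delta$, a contradiction. ∎

## VI. Conclusions and Future Work

A learner who knows the variances of jointly Gaussian rewards can identify the best arm safely without any assumption on their correlation. With variance $\sigma^2/t$ and a small gap, the optimal cost on independent data scales as $\Delta^{-4/3}\delta^{-2/3}$. A single policy also adapts to all the gaps and to the decay of the correlations.

Several questions remain. Our bounds match up to constants for a known gap and $c\ge1$. They leave logarithmic factors for unknown gaps and for $cK<\ell^6$. The dependence on $\delta$ is settled only when the actual noise is independent. For $p=0$, we have not determined it in the limit $\delta\to0$ with a fixed gap. The constants were not optimized, and the best constant in Theorem 1 would matter in practice. Finally, our lower bound uses nonstationary kernels, and it would be useful to know how much a stationarity assumption saves.

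## References

[1] T. Roychowdhury, K. S. Reddy, K. P. Jagannathan, and S. Moharir, "Fixed-confidence best arm identification with decreasing variance," arXiv:2502.07199, 2025.

[2] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," *COLT*, 2016.

[3] P. M. Aronow, N. Kallus, and P. Lopatto, "A positive resolution of the gap-entropy conjecture," arXiv:2609.10529, 2026.

[4] J. Yao, J. Zhao, and X. Zhou, "Gap entropy and almost instance-wise optimal best-arm identification," arXiv:2609.13703, 2026.

[5] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[6] S. Gupta, G. Joshi, and O. Yağan, "Best-arm identification in correlated multi-armed bandits," arXiv:2109.04941, 2021.

[7] E. M. Saad, G. Blanchard, and N. Verzelen, "Covariance adaptive best arm identification," arXiv:2306.02630, 2023.

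[8] P. N. Karthik, V. Y. F. Tan, A. Mukherjee, and A. Tajer, "Optimal best arm identification with fixed confidence in restless bandits," arXiv:2310.13393, 2023.

[9] B. Abélès, E. Clerico, H. Flynn, and G. Neu, "Linear bandits with non-i.i.d. noise," arXiv:2505.20017, 2025.

[10] L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou, and D. van der Hoeven, "Best arm identification for bandits with shifting means," arXiv:2610.10488, 2026.

[11] J. Hartung, "A note on combining dependent tests of significance," *Biometrical J.*, vol. 41, 1999.

[12] D. Follmann and M. Proschan, "A test of location for exchangeable multivariate normal data with unknown correlation," *J. Multivariate Anal.*, vol. 104, 2012.

[13] B. Efron, "Correlation and large-scale simultaneous significance testing," *J. Amer. Statist. Assoc.*, vol. 102, 2007.

[14] K.-C. Li, "Honest confidence regions for nonparametric regression," *Ann. Statist.*, vol. 17, 1989.

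[15] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[16] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws," *Ann. Probab.*, vol. 32, 2004.

[17] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[18] T. Zrnic and M. I. Jordan, "Post-selection inference via algorithmic stability," *Ann. Statist.*, vol. 51, 2023.

[19] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[20] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.
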